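# On Choosing Linear Features for Normal Populations Without Knowing the A Priori Probabilities

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The best $k$ linear features for assigning an observation to one of $m$ normal populations depend on the a priori probabilities, and finding them is a nonconvex problem. We show that both difficulties can be avoided by admitting more features. Given any $m$ nonsingular normal populations in $R^n$ with known means and covariances, we construct $O\big(m(\log m)^{10}(k+\log(1/\varepsilon))\big)$ linear features whose Bayes probability of error is at most $\varepsilon$ above that of the best $k$ features, simultaneously for all a priori probabilities. The bound does not depend on $n$, the means or the covariances. In exact arithmetic, the construction takes a number of standard matrix operations that is polynomial in $m$.

For $\varepsilon\le 1/200$, a constant multiple of $mk$ features is necessary in the worst case, so the number of features is optimal up to logarithmic factors in $m$ and $1/\varepsilon$. For $\varepsilon=0$, all $n$ dimensions may be needed, even when $m=2$ and $k=1$.

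## 1. Introduction

Consider $m\ge2$ populations $\pi_1,\dots,\pi_m$ in $R^n$, where $\pi_i$ has a normal density $p_i$ with mean $\mu_i$ and positive definite covariance $\Sigma_i$. A subspace $E$ of $R^n$ specifies the linear features $b^Tx$, $b\in E$. Write $p_i(y,E)$ for the density of these features under $\pi_i$, relative to any basis of $E$. If the a priori probabilities are $\alpha=(\alpha_1,\dots,\alpha_m)$, the Bayes rule based on $E$ has probability of error

$$g(E,\alpha)=1-\int\max_i\alpha_ip_i(y,E)\,dy .$$

The feature selection problem is to attain

$$G_k(\alpha)=\min_{\dim B\le k}g(B,\alpha).$$

Peters [1] computed the derivative of $g$ with respect to the features, for use in descent methods, and proved that $G_k$ is Lipschitz in $\alpha$. This work was continued in [2], [3]. It leaves two difficulties. Descent need not reach the global minimum, and features chosen for one $\alpha$ are guaranteed to be good only for nearby $\alpha$.

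Global solutions are known in special cases, such as two populations with equal means under divergence criteria [4] (see [5] for unequal means), or one feature and a common covariance [6]. Features that lose no information are characterized in [7], but in general they span all of $R^n$. For many populations with unequal covariances, Karampatziakis and Mineiro [8] collect generalized eigenvectors from all pairs of populations, and they raise the question of avoiding the quadratic number of pairs. Other procedures appear in [9], [10]. These three papers do not bound the resulting error in terms of $G_k$.

In this note we construct, from the means and covariances alone, a single subspace $W$ such that

$$g(W,\alpha)\le G_k(\alpha)+\varepsilon\qquad\text{for every }\alpha, \tag{1}$$

$$\dim W\le C\,m(\log m)^{10}\big(k+\log(1/\varepsilon)\big). \tag{2}$$

Here $k\ge1$ and $0<\varepsilon\le1/2$ are arbitrary. Throughout, $C$ and $c$ denote positive absolute constants. The Bayes rule applied to $W$ still uses $\alpha$, but $W$ does not, although the $k$ features it competes with may change with $\alpha$. We know of no earlier polynomial procedure for unrestricted normal populations that achieves (1) with a number of features independent of $n$, even for one given $\alpha$. We also show that order $mk$ features are needed in the worst case when $\varepsilon\le1/200$, and that no bound independent of $n$ is possible when $\varepsilon=0$.

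Requirement (1) resembles omniprediction [11], in which one predictor competes with a class of predictors under many losses. The mere existence of a $W$ with dimension $O(km\log m/\varepsilon^2)$ follows from an information increment argument of the kind used in [12]. One adjoins $k$ features as long as the mutual information with a uniformly distributed label rises by more than $\varepsilon^2/m$, and then applies Pinsker's inequality. That argument requires a global search over $k$-dimensional subspaces at each step, and it gives $\varepsilon^{-2}$ where (2) has $\log(1/\varepsilon)$.

Our proof differentiates a smoothed probability of error along a path from the competing features to $W$. The derivative is a sum over pairs of populations, as in Chatterjee's proof of the Sudakov–Fernique inequality [13]. To control all pairs while taking features from only a few, we adapt three constructions from the theory of graph distances [14], [15], [16].

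## 2. Differentiating the Probability of Error Along a Path

We write $P_E$ for the orthogonal projection on $E$, and put $\Lambda_i=\Sigma_i^{-1}$ and $\ell_{ij}=\log(p_i/p_j)$. Singular values $\sigma_1\ge\sigma_2\ge\cdots$ are continued by zeros. We use interlacing and the Weyl inequalities

$$\sigma_{r+s+1}(M+M')\le\sigma_{r+1}(M)+\sigma_{s+1}(M'),\qquad \sigma_{r+s+1}(MM')\le\sigma_{r+1}(M)\sigma_{s+1}(M').$$

If $f,f'$ are normal densities with means $\nu,\nu'$ and covariances $S,S'$, direct calculation gives

$$S'\,\nabla\log(f/f')(y)=\nu-\nu'+(S-S')\zeta,\qquad \zeta=S^{-1}(y-\nu). \tag{3}$$

In this section we fix a set $\mathcal C\subset\{1,\dots,m\}$, an integer $R_1\ge0$ and a subspace $A$ satisfying the following condition.

**(A)** For each $i\in\mathcal C$, the matrix $\Sigma_i$ has at most $R_1$ eigenvalues above $2$ and at most $R_1$ below $1/2$, and the corresponding eigenspaces lie in $A$.

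Write $x=w+z$ with $w\in A$ and $z\in A^\perp$. Under $\pi_i$, the law of $z$ given $w$ is normal with mean $M_iw+b_i$ and covariance $S_i$, where

$$S_i^{-1}=P_{A^\perp}\Lambda_i|_{A^\perp},\qquad M_i=-S_iP_{A^\perp}\Lambda_i|_A .$$

Define $T_i:R^n\to A^\perp$ by $T_i(w+z)=M_iw+S_iz$. For $i\in\mathcal C$, condition (A) gives

$$\tfrac12I\preceq S_i\preceq2I,\qquad\|P_{A^\perp}\Lambda_i\|\le2,\qquad\|T_i\|\le5. \tag{4}$$

Fix $\alpha$ and an event $\Omega$ determined by $w$. For any $E$ whose features determine $\Omega$, put

$$J(E)=\int_\Omega\max_{i\in\mathcal C}\alpha_ip_i(y,E)\,dy\le1 .$$

The same integral is defined for any observation that determines $\Omega$. It cannot increase when the observation is replaced by a function of it, possibly randomized, that still determines $\Omega$.

The next result says that $A+F$ competes with every set of $k$ features if, for each pair of populations, many differences retained by $F$ are comparable to the largest difference left outside it.

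**Proposition:** There is an absolute constant $C_0$ with the following property. Assume (A), let $F\subset A^\perp$, and put $N=(A+F)^\perp$. Let $\kappa\ge1$, and let $R$ be an even integer with

$$R\ge4k+2R_1,\qquad R\ge C_0\,\kappa\big(k+\log(\kappa m/\varepsilon)\big). \tag{5}$$

For distinct $i,j\in\mathcal C$ put

$$\delta_{ij}=\sigma_{R+1}\big(P_F(T_i-T_j)P_{A+F}\big).$$

Suppose that each such pair has an index $l\in\mathcal C$ such that, for both $u=i$ and $u=j$,

$$\text{under }\pi_u,\quad P_N\nabla\ell_{ul}(x)\ \text{ has mean }0\text{ and covariance}\preceq\kappa\delta_{ij}^2I. \tag{6}$$

Then for every $\alpha$, every $\Omega$ as above and every $B$ with $\dim B\le k$,

$$J(A+B)\le J(A+F)+\frac{\varepsilon}{2m}.$$

**Proof:** We may assume that $\alpha_i>0$ for some $i\in\mathcal C$. Sums below run over $\mathcal C$.

*Step 1: the path.* Let $V_0=P_FB$, let $V_1$ be its orthogonal complement in $F$, and let $V_2=P_NB$ and $V=F+V_2$. Then $V_0$ and $V_2$ have dimension at most $k$, and $B\subset A+V_0+V_2$. For $0<s<1$ set

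$$a=2^{-10},\qquad t_1=a(2-s),\qquad t_2=\frac{s}{1-s}.$$

Consider the observation $(w,y)$, where

$$y=P_Vz+\sqrt{t_1}\,\xi_1+\sqrt{t_2}\,\xi_2$$

and $\xi_1,\xi_2$ are standard normal in $V_1,V_2$, independent of each other and of $x$. Let $y_0,y_1,y_2$ be the components of $y$ in $V_0,V_1,V_2$, and let $f_i$ be the density of $(w,y)$ under $\pi_i$. Put

$$q=\frac{8m^2}{\varepsilon},\qquad\Phi=\Big(\sum_i(\alpha_if_i)^q\Big)^{1/q},\qquad\Psi(s)=\int_\Omega\Phi .$$

Multiplying $y_2$ by $\sqrt{1-s}$ leaves $\Psi$ unchanged and turns $y_2$ into $\sqrt{1-s}\,P_{V_2}z+\sqrt s\,\xi_2$. The rescaled observation has a nonsingular normal law depending continuously on $s\in[0,1]$. Hence $\Psi$ extends continuously to $[0,1]$.

At $s=0$ the observation determines the features in $A+B$. At $s=1$ it is a randomized function of those in $A+F$. Since $\max_i\alpha_if_i\le\Phi\le m^{1/q}\max_i\alpha_if_i$, we obtain

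$$J(A+B)\le\Psi(0),\qquad\Psi(1)\le m^{1/q}J(A+F)\le J(A+F)+\frac{\varepsilon}{4m}.$$

It therefore suffices to show that $\Psi'(s)\ge-\varepsilon/(4m)$ on $(0,1)$.

*Step 2: the derivative.* For $r=1,2$, let $\nabla_r$ and $\Delta_r$ act on $y_r$. Put $\omega_i=(\alpha_if_i/\Phi)^q$, so that $\sum_i\omega_i=1$. The heat equation $\partial f_i/\partial t_r=\frac12\Delta_rf_i$ and the chain rule give

$$\frac{\partial\Phi}{\partial t_r}=\frac12\Delta_r\Phi-\frac{q-1}2\,\Phi\sum_{i<j}\omega_i\omega_j\,|\nabla_r\log(f_i/f_j)|^2 .$$

All derivatives of $\Phi$ involved are bounded by a polynomial times $\sum_if_i$, locally uniformly in $s$. We may thus differentiate under the integral sign. The Laplacian integrates to zero because $\Omega$ depends only on $w$. Since $t_1'=-a$ and $t_2'=(1+t_2)^2$,

$$\Psi'(s)=\frac{q-1}2\sum_{i<j}\int_\Omega\Phi\,\omega_i\omega_j\Big(a|v_1|^2-(1+t_2)^2|v_2|^2\Big). \tag{7}$$

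Here, for the pair $i,j$, the vectors $v_0,v_1,v_2$ are the components of $v=\nabla_y\log(f_i/f_j)$. Also $\Phi\omega_i\le\alpha_if_i$, so

$$\Phi\,\omega_i\omega_j\le\min(f_i,f_j). \tag{8}$$

Now fix a pair $i,j$ and its index $l$. Write $\delta=\delta_{ij}$, which is at most $10$ by (4).

*Step 3: the negative term.* For $u=i,j$, let $\hat x_u$ be the conditional mean of $x$ given $(w,y)$ under $\pi_u$. Differentiating the convolution that defines $f_u$ gives

$$\nabla_r\log f_u=(P_{V_r}\hat x_u-y_r)/t_r,\qquad r=1,2.$$

Hence $\hat x_i-\hat x_j=t_1v_1+\eta$, where $\eta\in N$ and $P_{V_2}\eta=t_2v_2$.

The conditional mean is also the conditional mode. It maximizes

$$\log p_u(x)-\sum_{r=1,2}\frac{|y_r-P_{V_r}x|^2}{2t_r}$$

subject to $P_Ax=w$ and $P_{V_0}x=y_0$. Stationarity in the directions of $N$ gives $P_N\nabla\log p_u(\hat x_u)=\nabla_2\log f_u$. Substitute $\log p_u=\log p_l+\ell_{ul}$ and subtract the equations for $i$ and $j$. With $e_u=P_N\nabla\ell_{ul}(\hat x_u)$, the result is

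$$v_2=e_i-e_j-P_N\Lambda_l(t_1v_1+\eta).$$

Let $D=P_N\Lambda_l|_N$ and $\Pi=P_{V_2}D^{-1}$. By (4), $\frac12I\preceq D\preceq2I$, so $\Pi$ has norm at most $2$. Its rank is at most $k$. Applying $\Pi$ gives

$$\Pi v_2+t_2v_2=\Pi e_i-\Pi e_j-t_1\Pi P_N\Lambda_lv_1 .$$

Taking the inner product with $v_2$, we find

$$(\tfrac12+t_2)|v_2|\le|\Pi e_i|+|\Pi e_j|+8a|v_1| .$$

Double and square this inequality, and use $512a^2=a/2$. It follows that

$$a|v_1|^2-(1+t_2)^2|v_2|^2\ge Q-Z_i-Z_j,\qquad Q=\frac a2|v_1|^2,\quad Z_u=16|\Pi e_u|^2 . \tag{9}$$

Because $\nabla\ell_{ul}$ is affine, $e_u$ is the conditional expectation of $P_N\nabla\ell_{ul}(x)$ under $\pi_u$. By (6), it is normal under $\pi_u$ with mean zero and covariance at most $\kappa\delta^2I$. Therefore

$$\text{under }\pi_u,\quad Z_u\text{ is stochastically at most }64\kappa\delta^2\chi^2_k. \tag{10}$$

*Step 4: the positive term.* Under $\pi_u$, the covariance of $y$ given $w$ is

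$$\tilde S_u=P_VS_u|_V+t_1P_{V_1}+t_2P_{V_2}.$$

By (3),

$$\tilde S_jv=P_V\big[(T_i-T_j)(w+\zeta)+b_i-b_j\big],$$

where under $\pi_i$ the vector $\zeta\in V$ is normal with covariance $\tilde S_i^{-1}$ and is independent of $w$.

Let $F'$ consist of the vectors in $F$ orthogonal to $\tilde S_j(V_0+V_2)$. It has codimension at most $2k$ in $F$, and

$$|P_{F'}\tilde S_jv|=|P_{F'}\tilde S_jv_1|\le3|v_1| .$$

The quadratic form $\tilde S_i$ is at most $3I$ on $F$. Choosing $b=P_F\xi/3$ in

$$\xi^T\tilde S_i^{-1}\xi=\max_{b\in V}\,(2\xi^Tb-b^T\tilde S_ib)$$

shows that $\tilde S_i^{-1}\succeq\frac13P_F$. By (A) and interlacing, the covariance of $w$ under $\pi_i$ is at least $\frac12P_{A'}$ for some $A'$ of codimension at most $R_1$ in $A$. Thus the normal vector $P_{F'}\tilde S_jv$ has covariance at least $\frac13MM^T$ under $\pi_i$, where

$$M=P_{F'}(T_i-T_j)P_{A'+F}.$$

Since $R/2+2k+R_1\le R$, interlacing gives $\sigma_{R/2}(M)\ge\delta$. The covariance therefore has at least $R/2$ eigenvalues that are at least $\delta^2/3$. Diagonalize it, and recall that shifting the mean of a real normal variable away from zero increases its square stochastically. We conclude that

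$$\text{under }\pi_i,\quad Q\text{ is stochastically at least }\frac{a\delta^2}{54}\chi^2_{R/2}. \tag{11}$$

*Step 5: comparison.* If $\delta=0$, the term for $i,j$ in (7) is nonnegative by (9) and (10). Otherwise put $\tau=a\delta^2R/864$. Pointwise,

$$(Z_i+Z_j-Q)_+\le(Z_i-\tau)_++(Z_j-\tau)_++2\tau\,1_{\{Q<2\tau\}} .$$

By (8), we may integrate the three terms on the right against $f_i$, $f_j$ and $f_i$ respectively. From (10), the inequality $t_+\le4e^{t/4}$ and the identity $\mathbb Ee^{\chi_k^2/4}=2^{k/2}$,

$$\int f_u\,(Z_u-\tau)_+\le256\kappa\delta^2\,2^{k/2}\exp\Big(-\frac{\tau}{256\kappa\delta^2}\Big).$$

From (11) and the Chernoff bound,

$$\int f_i\,1_{\{Q<2\tau\}}\le\Pr\{\chi^2_{R/2}\le R/8\}\le e^{-R/8}.$$

Since $\delta\le10$, each integral in (7) is at least $-C\kappa e^{k-cR/\kappa}$. Hence

$$\Psi'(s)\ge-Cqm^2\kappa\,e^{k-cR/\kappa}.$$

By (5), this is at least $-\varepsilon/(4m)$ when $C_0$ is large enough. ∎

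## 3. Constructing the Features

We must now satisfy the hypotheses of the Proposition with few features. Three combinatorial lemmas make this possible. Put

$$h=2\lceil\log_2m\rceil .$$

A *graded distance* on a finite set is a sequence $d_0\ge d_1\ge\cdots$ of symmetric nonnegative functions of pairs such that $d_r(i,i)=0$ and

$$d_{r+s}(i,l)\le d_r(i,j)+d_s(j,l).$$

In our applications, $d_r$ measures the difference between two populations when $r$ exceptional directions are disregarded. The first lemma adapts the greedy spanner of [14].

**Lemma 1:** Suppose that for each subspace $E$ of a space $U$ we have a graded distance $d^E$ on a set of $m'\le m$ points, and that $d^E_r(i,j)$ is nondecreasing in $E$. Suppose also that each triple $(i,j,r)$ has a *witness*, meaning a subspace $E$ of dimension at most $2(r+1)$ with $d_r^E(i,j)=d_r^U(i,j)$. Then for each $r$ there is a subspace $E$ of dimension at most $4m'(hr+1)$ such that

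$$d_r^E(i,j)\ge d^U_{hr}(i,j)/h\qquad\text{for all }i,j.$$

**Proof:** Start with $E=0$ and examine the pairs in nonincreasing order of $d^U_{hr}$. If the required inequality fails for the current pair, select that pair and add a witness for $(i,j,hr)$ to $E$. The inequality holds for that pair from then on.

The selected pairs form a graph with no cycle of length at most $h$. Indeed, let $e$ be the first selected edge of such a cycle, and let $E$ be the subspace just after its selection. Every other edge $f$ of the cycle was selected later, so

$$d_r^E(f)<d^U_{hr}(f)/h\le d^U_{hr}(e)/h.$$

Summing along the cycle gives $d_{hr}^E(e)<d_{hr}^U(e)$, although $E$ contains a witness for $e$.

If more than $2m'$ pairs were selected, repeatedly deleting vertices of degree at most two would leave a nonempty graph of minimum degree at least three. From any of its vertices there would be at least $3\cdot2^{h/2-1}>m$ nonbacktracking walks of length $h/2$. Two would have the same endpoint, giving a cycle of length at most $h$. Thus at most $2m'$ witnesses are added. ∎

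The second lemma adapts the distance oracle of Thorup and Zwick [15].

**Lemma 2:** Let $d$ be a graded distance on $m'\le m$ points, and fix $r$. There are sets of points $\mathcal H(i)$, with $\sum_i|\mathcal H(i)|\le(2h+1)m'$, such that every pair $i,j$ has some $l\in\mathcal H(i)\cap\mathcal H(j)$ satisfying

$$\max\{d_{hr}(i,l),\,d_{hr}(j,l)\}\le h\,d_r(i,j).$$

**Proof:** Let $I_0$ be the set of all points, and begin with $\mathcal H(i)=\{i\}$. Given a nonempty $I_t$, choose $I_{t+1}\subset I_t$ of size $\lfloor|I_t|/2\rfloor$. For each $i$, list $I_t$ in nondecreasing order of $d_{(t+1)r}(i,\cdot)$, breaking ties by index. Add to $\mathcal H(i)$ the initial segment ending at the first member of $I_{t+1}$, or the whole list if $I_{t+1}$ is empty.

For a uniformly random choice of $I_{t+1}$, each segment has expected length at most $2$. The method of conditional expectations therefore finds a choice with total length at most $2m'$. The process reaches the empty set in at most $h$ steps, which gives the size bound.

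Put $\delta=d_r(i,j)$. Suppose that one member of the pair, say $i$, has a point $l\in I_t\cap\mathcal H(i)$ with $d_{tr}(i,l)\le t\delta$. This holds for $t=0$ with $l=i$. Then $d_{(t+1)r}(j,l)\le(t+1)\delta$, and we are finished if $l\in\mathcal H(j)$. Otherwise the first member $l'$ of $I_{t+1}$ in the list of $j$ precedes $l$. The supposition then holds for $j$, $l'$ and $t+1$. This argument must stop with $t+1\le h$. ∎

The third lemma is the usual ball growing argument; see [16].

**Lemma 3:** In a graph with $m$ vertices there are at most $m$ sets $\mathcal C$ of vertices, called clusters, with the following properties. Each cluster has a center within graph distance $h$ of all its members, $\sum|\mathcal C|\le2m$, and every set of mutually adjacent vertices lies in some cluster.

**Proof:** Choose a vertex of the remaining graph, and let $\mathcal B_t$ be the ball of radius $t$ about it in that graph. Take the least $t$ with $|\mathcal B_{t+1}|\le2|\mathcal B_t|$. Then $2^t\le m$, so $t+1\le h$. Record $\mathcal B_{t+1}$ as a cluster, delete $\mathcal B_t$, and repeat.

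The deleted balls are disjoint, which gives the size bounds. A set of mutually adjacent vertices lies in the cluster recorded when the first of them is deleted. ∎

**Theorem 1:** Let $m\ge2$, $k\ge1$ and $0<\varepsilon\le1/2$. For any $m$ nonsingular normal populations in $R^n$ there is a subspace $W$ satisfying (1) and (2). In exact arithmetic, it can be computed from the means and covariances by a number of standard matrix operations polynomial in $m$. These are sums, products, inverses, and eigenvalue and singular value decompositions, of matrices of order $O(n)$.

**Proof:** For a sufficiently large absolute constant $C_1$, put

$$L=\log(m/\varepsilon),\qquad R_0=\lceil C_1h^4L\rceil,\qquad R_1=h^2R_0,$$

$$R=2\lceil C_1h^4k\rceil+2R_1,\qquad\kappa=8h^4 .$$

Since $\log\kappa\le CL$, these numbers satisfy (5).

*Step 1: separating distant populations.* Let $\rho_r^E(i,j)$ be the least $\gamma\ge0$ for which each of the quadratic forms $\Sigma_i-e^\gamma\Sigma_j$ and $\Sigma_j-e^\gamma\Sigma_i$, restricted to $E$, has at most $r$ positive eigenvalues. The number of positive eigenvalues is subadditive, and

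$$\Sigma_i-e^{\gamma+\gamma'}\Sigma_l=(\Sigma_i-e^\gamma\Sigma_j)+e^\gamma(\Sigma_j-e^{\gamma'}\Sigma_l).$$

Hence $\rho^E$ is a graded distance. It is nondecreasing in $E$. A witness is spanned by the generalized eigenvectors of $(\Sigma_i,\Sigma_j)$ for the $r+1$ largest and the $r+1$ smallest eigenvalues, or by all of them if $n\le2(r+1)$.

Write $\rho=\rho^{R^n}$, and let $A_0$ be the subspace given by Lemma 1 with $r=R_0$. Call distinct $i,j$ adjacent if

$$\rho_{hR_0}(i,j)\le(\log2)/h .$$

If they are not adjacent, then $\rho_{R_0}^{A_0}(i,j)>\gamma$, where $\gamma=(\log2)/h^2$. The two covariances restricted to $A_0$ then have more than $R_0$ generalized eigenvalues $\lambda$ with $|\log\lambda|>\gamma$. The Bhattacharyya bound, with the factor due to the means dropped, gives

$$\int\min\{p_i(y,A_0),p_j(y,A_0)\}\,dy\le\prod_\lambda\cosh\big(\tfrac12\log\lambda\big)^{-1/2}\le e^{-R_0\gamma^2/20}\le\frac{\varepsilon}{2m}.$$

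Let $\mathcal I(y)$ be the set of $i$ such that $p_i(y,A_0)>p_j(y,A_0)$ for every $j\ne i$ not adjacent to $i$. The members of $\mathcal I(y)$ are mutually adjacent. By the last inequality,

$$\Pr\nolimits_{\pi_i}\{i\notin\mathcal I(y)\}\le\varepsilon/2. \tag{12}$$

Take the clusters given by Lemma 3. Let $\Omega_{\mathcal C}$ be the event that $\mathcal C$ is the first cluster containing $\mathcal I(y)$. These events partition the sample space and are determined by the features in $A_0$.

*Step 2: obtaining condition (A).* Fix a cluster $\mathcal C$ with center $i_0$. Choose coordinates in which $\Sigma_{i_0}=I$, transforming the features as linear functionals. This changes neither dimensions nor probabilities of error.

The triangle inequality gives $\rho_{R_1}(i,i_0)\le\log2$ for $i\in\mathcal C$. Let $A$ be the sum of $A_0$ and the eigenspaces of all $\Sigma_i$, $i\in\mathcal C$, for eigenvalues outside $[1/2,2]$. This adds at most $2R_1|\mathcal C|$ dimensions, and (A) holds. Define $S_i$, $M_i$, $b_i$ and $T_i$ as in Section 2.

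*Step 3: retaining many differences.* For $F\subset A^\perp$ and $i,j\in\mathcal C$, let

$$d_r^F(i,j)=\sigma_{r+1}\big(P_F(T_i-T_j)P_{A+F}\big),$$

and write $d=d^{A^\perp}$. These are graded distances by Weyl's inequality, and they are nondecreasing in $F$. A witness is spanned by the first $r+1$ left singular vectors of $T_i-T_j$ and the $A^\perp$ components of the corresponding right singular vectors.

Lemma 1 gives a subspace $F_0$ of dimension at most $4|\mathcal C|(hR+1)$. For every $F$ with $F_0\subset F\subset A^\perp$,

$$\delta_{ij}=d_R^F(i,j)\ge d_{hR}(i,j)/h. \tag{13}$$

*Step 4: bounding what is left out.* Apply Lemma 2 to $d$ with $r=hR$. For $u\in\mathcal C$ and $l\in\mathcal H(u)$, formula (3) gives

$$P_{A^\perp}\nabla\ell_{ul}(x)=S_l^{-1}\big[(T_u-T_l)(w+\zeta)+b_u-b_l\big], \tag{14}$$

where $\zeta=S_u^{-1}(z-M_uw-b_u)$.

Under $\pi_u$, the vectors $w$ and $\zeta$ are independent, and the covariance $\Gamma$ of $w+\zeta$ has at most $R_1$ eigenvalues above $2$. Therefore

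$$\sigma_{h^2R+R_1+1}\big(S_l^{-1}(T_u-T_l)\Gamma^{1/2}\big)\le2\sqrt2\,d_{h^2R}(u,l).$$

For each such $u,l$, adjoin to $F_0$ the mean of (14) under $\pi_u$ and the leading $h^2R+R_1$ eigenvectors of its covariance, or all of them if there are fewer. Call the resulting subspace $F$, and put $N=(A+F)^\perp$. Under $\pi_u$, the vector $P_N\nabla\ell_{ul}(x)$ now has mean zero and covariance at most $8\,d_{h^2R}(u,l)^2I$.

Given distinct $i,j\in\mathcal C$, take $l$ from Lemma 2. By (13),

$$d_{h^2R}(u,l)\le h\,d_{hR}(i,j)\le h^2\delta_{ij}\qquad(u=i,j).$$

Thus (6) holds with $\kappa=8h^4$.

*Step 5: combining the clusters.* Write $A_{\mathcal C}$ and $F_{\mathcal C}$ for the subspaces just constructed, and let

$$W=\sum_{\mathcal C}(A_{\mathcal C}+F_{\mathcal C}).$$

We have $\dim A_0\le4m(hR_0+1)$, and each cluster contributes at most

$$|\mathcal C|\big[2R_1+4(hR+1)+(2h+1)(h^2R+R_1+1)\big]\le Ch^3R\,|\mathcal C|$$

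further dimensions. Hence $\dim W\le Cm(h^7k+h^9L)$, which implies (2). Every step uses a number of matrix operations polynomial in $m$, and none uses $\alpha$.

Now let $\alpha$ and $B$ be arbitrary, with $\dim B\le k$. Let $J_{\mathcal C}$ be the functional of Section 2 for $\mathcal C$ and $\Omega_{\mathcal C}$. By (12), restricting the maximum to $i\in\mathcal C$ on each $\Omega_{\mathcal C}$ lowers the probability of correct classification by at most $\varepsilon/2$. The Proposition, applied to each of the at most $m$ clusters, then gives

$$\begin{aligned}
1-g(B,\alpha)&\le1-g(A_0+B,\alpha)\\
&\le\sum_{\mathcal C}J_{\mathcal C}(A_0+B)+\varepsilon/2\\
&\le\sum_{\mathcal C}J_{\mathcal C}(A_{\mathcal C}+B)+\varepsilon/2\\
&\le\sum_{\mathcal C}J_{\mathcal C}(A_{\mathcal C}+F_{\mathcal C})+\varepsilon\\
&\le\sum_{\mathcal C}J_{\mathcal C}(W)+\varepsilon\ \le\ 1-g(W,\alpha)+\varepsilon .
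\end{aligned}$$

This is (1). ∎

The theorem can also be stated without a priori probabilities. In this form it covers the minimax criterion as well.

**Corollary:** Let $W$ be as in Theorem 1. If a rule based on $k$ linear features has error probabilities $\beta_1,\dots,\beta_m$ under $\pi_1,\dots,\pi_m$, then some randomized rule based on $W$ has error probability at most $\beta_i+\varepsilon$ under each $\pi_i$.

**Proof:** The error vectors $\beta'$ of randomized rules based on $W$ form a compact convex set. By the minimax theorem and (1),

$$\min_{\beta'}\max_i(\beta_i'-\beta_i)=\max_\alpha\Big[g(W,\alpha)-\sum_i\alpha_i\beta_i\Big]\le\varepsilon .\qquad∎$$

## 4. The Case of Fewer Features or Zero Tolerance

We now show that neither the factor $mk$ nor the tolerance $\varepsilon$ can be removed. Let $K(m,k,\varepsilon)$ be the least $K$ such that every family of $m$ nonsingular normal populations, in every dimension, admits a $W$ of dimension at most $K$ satisfying (1).

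**Theorem 2:**

(a) If $0<\varepsilon\le1/200$, then $K(m,k,\varepsilon)\ge(m-1)k/450$.

(b) For every $n\ge2$ there are two normal populations in $R^n$ and an $\varepsilon>0$ for which no proper subspace satisfies (1) with $k=1$. Consequently, for all $m\ge2$ and $k\ge1$, $K(m,k,\varepsilon)\to\infty$ as $\varepsilon\to0$.

**Proof:** (a) Split $R^{(m-1)k}$ into orthogonal subspaces $B_1,\dots,B_{m-1}$ of dimension $k$. Take all means zero, $\Sigma_m=I$, and

$$\Sigma_i=I+k^{-1/2}P_{B_i}\qquad(i<m).$$

Suppose that $W$ has dimension $K$ and satisfies (1). Choose $i<m$ with $\operatorname{tr}(P_WP_{B_i})\le K/(m-1)$, and take $\alpha_i=\alpha_m=1/2$. Then $g(E,\alpha)=\frac12(1-\mathrm{TV}(E))$, where $\mathrm{TV}(E)$ is the total variation distance between the two laws of the features in $E$.

On $B_i$, the Bhattacharyya coefficient of these laws is at most $(1-1/(9k))^{k/4}\le e^{-1/36}$. Thus $\mathrm{TV}(B_i)\ge1/37$, and (1) gives

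$$\mathrm{TV}(W)\ge\frac1{37}-2\varepsilon>\frac1{60}.$$

On $W$, the covariance $\Sigma_i$ has eigenvalues $1+k^{-1/2}\lambda_r$, where $0\le\lambda_r\le1$ and $\sum_r\lambda_r\le K/(m-1)$. The Kullback–Leibler divergence from the standard normal law is therefore at most

$$\sum_r\frac{\lambda_r^2}{4k}\le\frac{K}{4k(m-1)}.$$

Pinsker's inequality gives $\mathrm{TV}(W)^2\le K/(8k(m-1))$, and (a) follows.

(b) Let $u=(1,\dots,1)^T$ and $D=\operatorname{diag}(1,\dots,n)$. Take $\pi_1=N(0,I)$ and $\pi_2=N(\theta u,D)$. For $0<s<1$ put

$$D_s=(1-s)I+sD,\qquad\varphi_s(E)=\max_{b\in E}\,(2b^Tu-b^TD_sb).$$

The Chernoff integral $I_s(E)=\int p_1(y,E)^sp_2(y,E)^{1-s}dy$ satisfies

$$-\log I_s(E)=\tfrac12s(1-s)\theta^2\varphi_s(E)+O(1).$$

The remainder is a determinant term, independent of $\theta$ and bounded uniformly in $E$ for fixed $n$.

The function $\varphi_s(E)$ takes its largest value exactly when $E$ contains the line $B_s$ spanned by $D_s^{-1}u$. Fix distinct $s_1,\dots,s_n\in(0,1)$. The corresponding lines span $R^n$, because the matrix with entries $1/(1+s_r(j-1))$ is a Cauchy matrix up to row factors. By compactness there is an $\eta>0$ such that every hyperplane $E$ satisfies

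$$\varphi_s(E)\le\varphi_s(B_s)-\eta$$

for some $s\in\{s_1,\dots,s_n\}$. Fix $\theta$ so large that this always implies $I_s(E)>I_s(B_s)$.

For positive $p,p'$ we have

$$p^s(p')^{1-s}=s(1-s)\int_0^\infty\min(p,tp')\,t^{s-2}\,dt .$$

Thus $I_s(E)$ is an integral of $g(E,\alpha)$ against a positive measure in $\alpha$ that does not depend on $E$. Every hyperplane therefore satisfies $g(E,\alpha)>g(B_s,\alpha)\ge G_1(\alpha)$ for some $s$ and $\alpha$.

The function $\sup_\alpha[g(E,\alpha)-G_1(\alpha)]$ is positive and lower semicontinuous on the compact set of hyperplanes, so it has a positive minimum. Every proper subspace lies in a hyperplane, which proves the first assertion. The second follows from $K(m,k,\varepsilon)\ge K(2,1,\varepsilon)$. ∎

## 5. Concluding Remarks

For $0<\varepsilon\le1/200$, Theorems 1 and 2 give

$$c\,mk\le K(m,k,\varepsilon)\le C\,m(\log m)^{10}\big(k+\log(1/\varepsilon)\big).$$

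Up to logarithms, then, the worst case cost of not knowing the a priori probabilities is a factor $m$ in the number of features. At that cost no nonconvex search is needed.

The constants obtained here are large, and we have not studied rounding errors or errors in estimating the means and covariances. Theorem 2 shows that the number of features must grow as $\varepsilon\to0$, but it does not determine the rate. The proof also leaves open the case of a general loss matrix, since the pairwise form of (7) depends on the criterion being a maximum of weighted densities.

The powers of $\log m$ arise mainly from the three lemmas of Section 3, and we know of no example that requires them.

**Conjecture:** There is an absolute constant $C$ such that $K(m,k,\varepsilon)\le Cm\big(k+\log(1/\varepsilon)\big)$ for all $m\ge2$, $k\ge1$ and $0<\varepsilon\le1/2$.
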